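\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp growth thresholds for the convergence of an SQP-type method
with least constraint violation on linear semidefinite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fu and Chen proposed a two-phase SQP-type method for possibly infeasible
semidefinite programs and described its accumulation points. For linear
semidefinite programs, we determine which H\"older growth orders $q$ of the
constraint violation guarantee that the whole sequence converges. We keep
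their assumptions: the iterates are bounded, and the model matrices are bounded
and uniformly positive definite. Convergence is guaranteed exactly when
$q\le5/2$. If the least shift of the constraints is unique, or if the penalty
parameter is bounded away from zero, it is guaranteed exactly when $q<3$.
For every $q>3$ we construct a problem and a starting point for which the
method, with identity matrices, unit steps and an eventually constant penalty
parameter, accumulates on a whole segment.
\end{abstract}

\section{Introduction}

This paper concerns the possibly infeasible linear semidefinite program
\begin{equation}\label{sdp}
\min_{x\in\R^n}\ f(x)=c^Tx\quad\text{s.t.}\quad h(x)=0,\quad G(x)\preceq0,
\end{equation}
where $h:\R^n\to\R^l$ and $G:\R^n\to\mathcal S^m$ are affine. Its constraint
violation is $v(x)=\|h(x)\|_1+[\lambda_1(G(x))]_+$, where $\lambda_1$ is the
largest eigenvalue and $[a]_+=\max\{a,0\}$.

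Dai and Zhang \cite{DZ1} studied the minimization of an objective over the
points of least violation. For convex problems, augmented Lagrangian methods
have been analyzed in this setting in \cite{DZ2} and, under weaker hypotheses,
by Andrews, Carpentier and Taylor \cite{ACT}. Fu and Chen \cite{FC} gave an
SQP-type method for nonlinear semidefinite programs, with a penalty update
adapted from Burke, Curtis and Wang \cite{BCW}. Its first phase computes a
shift of the constraints. Its second phase minimizes a model of $f$ under the
shifted constraints. The abstract of \cite{FC} speaks of convergence of the
iterates, but the theorems there concern accumulation points.

One might expect this gap to close for semialgebraic data. Bolte and Pauwels
\cite{BP} proved convergence of the whole sequence for several SQP methods on
such data; see \cite{BHP,MSZZ} for later developments. However, the
qualification conditions of \cite{BP} exclude infeasible stationary points.
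In the other direction, the convex counterexamples of \cite{BP2} are built by
interpolation and leave semialgebraic problems open, and Dai's polynomial
counterexample for BFGS \cite{Dai} is nonconvex. We know of no earlier result
that decides whether the iterates of \cite{FC} converge, even for \eqref{sdp}.

We answer this question for \eqref{sdp}, under the assumptions of \cite{FC},
in terms of the order $q$ with which $v$ grows away from its minimizers.
\begin{itemize}
\item \emph{Failure with identity matrices.} For each $q>3$, the iterates can
fail to converge although both model matrices are the identity and the penalty
parameter is eventually constant.
\item \emph{The threshold $3$.} If the least shift is unique, or the penalty
parameter is bounded away from zero, the iterates have finite length for
$q<3$. With variable matrices they can fail to converge at $q=3$, even when
both conditions hold.
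\item \emph{The threshold $5/2$.} Without either condition, the iterates have
finite length for $q\le5/2$. With variable matrices they can fail to converge
for each $q>5/2$.
\end{itemize}
Thus ``accumulation point'' cannot be replaced by ``limit'' in \cite{FC}, and
the conclusion of \cite{BP} does not extend to this method even for affine
data. The examples do not contradict the theorems of \cite{FC}.

Sections \ref{s:pre} and \ref{s:alg} fix the notation and recall the method.
Section \ref{s:conv} proves the convergence results. Section \ref{s:con}
prepares a family of problems, from which Section \ref{s:ex} obtains the
counterexamples. Section \ref{s:end} concludes.

\section{Preliminaries}\label{s:pre}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm,
$\|d\|_B^2=d^TBd$, and $f_k=f(x_k)$. The letter $C$ denotes positive constants
that may change from line to line and never depend on $k$. For a \emph{shift}
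$\sigma=(u,t)\in\R^l\times\R$, let
\[
F(\sigma)=\{x: h(x)=u,\ G(x)\preceq tI\}.
\]
Let $v^*=\inf v$ and $X^*=\argmin v$. A \emph{least shift} is a pair
$(h(x),[\lambda_1(G(x))]_+)$ with $x\in X^*$. It is unique exactly when $h$ is
constant on $X^*$, and this shift $\sigma^*$ then satisfies $F(\sigma^*)=X^*$.

\begin{Definition}
Problem \eqref{sdp} has \emph{growth order} $q\ge1$ if $X^*\ne\emptyset$ and,
on each bounded set, $\dist(x,X^*)^q\le C(v(x)-v^*)$ for some $C$.
\end{Definition}

A problem of growth order $q$ also has every larger growth order. We use three
standard facts of semialgebraic geometry \cite{BCR}.
\begin{itemize}
\item[(S1)] If $\psi\ge0$ is continuous and semialgebraic on a closed ball and
has a nonempty zero set $\mathcal Z$, then
$\dist(\cdot,\mathcal Z)\le C\psi^\gamma$ on the ball for some
$\gamma\in(0,1]$.
\item[(S2)] A semialgebraic family of nonempty sets has a semialgebraic
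selection.
\item[(S3)] A bounded semialgebraic function $\phi$ on $(0,s_0)$ is $C^1$ near
$0$, has a limit at $0$, and satisfies $s\phi'(s)\to0$. If the limit is $0$,
then $|\phi(s)|\le Cs^\nu$ for some $\nu\in(0,1]$.
\end{itemize}
By (S1), every problem with $X^*\neq\emptyset$ has some growth order. We also
note that, for $E_k\downarrow0$ and $0<\gamma\le1$, concavity of $s^\gamma$
gives
\begin{equation}\label{tele}
\sum_{k:\,E_k>0}(E_k-E_{k+1})E_k^{\gamma-1}\le E_0^\gamma/\gamma .
\end{equation}

\section{Description of algorithm}\label{s:alg}

We recall Algorithm 1 of \cite{FC} for affine data. Fix $\rho_0>0$ and
$\delta,\epsilon\in(0,1)$. The first phase computes
\begin{equation}\label{ph1}
\tilde x_k=x_k+d_k^{fea}=\argmin_x\Big\{v(x)+\tfrac12\|x-x_k\|^2_{B_k^{fea}}\Big\}
\end{equation}
and the shift
$\sigma_k=(u_k,t_k)=(h(\tilde x_k),[\lambda_1(G(\tilde x_k))]_+)$. The second
phase computes
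\begin{equation}\label{ph2}
d_k=\argmin_d\Big\{\rho_kc^Td+\tfrac12\|d\|_{B_k}^2:\ x_k+d\in F(\sigma_k)\Big\}
\end{equation}
and multipliers $(\mu_k,Y_k)$. With $a_k=\rho_kc+B_kd_k$, these satisfy
\begin{equation}\label{kkt}
a_k+Dh^T\mu_k+DG^*Y_k=0,\qquad Y_k\succeq0,\qquad \ip{Y_k}{t_kI-G(x_k+d_k)}=0 .
\end{equation}
The method stops if $d_k=0$.

Let $M_k=\|\mu_k\|_\infty+\tr Y_k$. The corresponding quantity $\bar M_k$ for
the first phase is at most $2$. The penalty update first sets
\[
\rho_k'=\begin{cases}
\min\{\delta\rho_k,\ (1-\epsilon)/(\bar M_k+M_k)\}&\text{if }\rho_k\max\{\bar M_k,M_k\}>1,\\
\rho_k&\text{otherwise.}\end{cases}
\]
Then $\rho_{k+1}=\rho_k'$, unless
$\rho'_kc^Td_k>(1-\epsilon)(v(x_k)-v(x_k+d_k))$. In that case it is reduced to
a value in $(0,\delta\rho_k']$ for which this inequality fails
\cite[Section 4]{FC}. Since $v(x_k+d_k)\le v(\tilde x_k)\le v(x_k)$, we have
the following properties, with $\delta_0=\min\{\delta,1-\epsilon\}$.
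\begin{itemize}
\item[(P1)] Either $\rho_{k+1}=\rho_k$ or $0<\rho_{k+1}\le\delta\rho_k$. The
latter holds if $\rho_kM_k>1$.
\item[(P2)] $\rho_{k+1}M_k\le1$.
\item[(P3)] If $c^Td_k\le0$, then
$\rho_{k+1}\ge\min\{\rho_k,\ \delta_0/(2+M_k)\}$.
\end{itemize}
The iteration ends with an Armijo search on $\rho_{k+1}f+v$. For affine data
the actual reduction equals the predicted one, which is nonnegative. Hence
$x_{k+1}=x_k+d_k$.

The algorithm presupposes that the multipliers in \eqref{kkt} exist. A
\emph{run} is an infinite sequence generated with any choice of them. For
affine data, the assumptions of \cite{FC} read as follows.

\medskip\noindent\textbf{Assumption A.} The iterates lie in a closed ball
$\Omega$, and the eigenvalues of all $B_k^{fea}$ and $B_k$ lie in an interval
$[b_1,b_2]\subset(0,\infty)$.

\section{Convergence of the whole sequence}\label{s:conv}

In the lemmas of this section, \eqref{sdp} has growth order $q>2$ and the run
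satisfies Assumption A. Put $T_k=(v(x_k)-v^*)^{1/q}$. The first lemma applies
the usual \L ojasiewicz analysis of proximal steps \cite{AB} to the first phase.

\begin{Lemma}\label{l:T}
We have $\|d_k^{fea}\|\le C(T_k-T_{k+1})$, and $\sum_kT_k^\beta<\infty$ for
all $\beta>q-2$. There is a least shift $\sigma^*=(u^*,t^*)$ such that
\[
\|\sigma_k-\sigma^*\|+\|h(x_k)-u^*\|+[\lambda_1(G(x_k))-t^*]_+\le CT_k .
\]
\end{Lemma}

\begin{proof}
Since $-B_k^{fea}d_k^{fea}\in\partial v(\tilde x_k)$, convexity gives
\[
b_1\|d_k^{fea}\|^2\le v(x_k)-v(\tilde x_k),\qquad
v(\tilde x_k)-v^*\le b_2\|d_k^{fea}\|\dist(\tilde x_k,X^*).
\]
In particular $\tilde x_k$ is bounded. The growth condition and
$v(x_{k+1})\le v(\tilde x_k)$ yield
\[
\|d_k^{fea}\|^2\le C(T_k^q-T_{k+1}^q),\qquad T_{k+1}^{q-1}\le C\|d_k^{fea}\|.
\]
If $T_{k+1}\le T_k/2$, the first inequality gives
$\|d_k^{fea}\|\le CT_k\le C(T_k-T_{k+1})$. Otherwise the two together give
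$\|d_k^{fea}\|\le C(T_k^q-T_{k+1}^q)/T_{k+1}^{q-1}\le C(T_k-T_{k+1})$.

Thus $T_{k+1}^{q-1}\le C(T_k-T_{k+1})$. The same two cases show that
$T_{k+1}^{2-q}-T_k^{2-q}\ge1/C$ whenever $T_{k+1}>0$. Hence
$T_k=O(k^{-1/(q-2)})$, which proves the summability.

As $h(x_{k+1})=h(\tilde x_k)$, we have
$\|h(x_{k+1})-h(x_k)\|\le C(T_k-T_{k+1})$. So $h(x_k)$ and $u_k$ are within
$CT_k$ of a limit $u^*$. Put $t^*=v^*-\|u^*\|_1$. The identity
$[\lambda_1(G)]_+=v-\|h\|_1$, used at $x_k$ and $\tilde x_k$, gives the other
estimates. Any accumulation point of $\{x_k\}$ lies in $X^*$ and has shift
$\sigma^*$.
\end{proof}

Put $\Lambda_k=(\mu_k,\tr Y_k)$ and $W_k=\Lambda_k^T(\sigma^*-\sigma_k)$. By
\eqref{kkt}, for every $\sigma=(u,t)$ and $x\in F(\sigma)$,
\begin{equation}\label{dual}
a_k^T(x-x_{k+1})+\Lambda_k^T(\sigma-\sigma_k)=\ip{Y_k}{tI-G(x)}\ge0 .
\end{equation}
The next lemma reduces convergence to an estimate of $W_k$.

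\begin{Lemma}\label{l:E}
There are a sequence $E_k\downarrow0$ and an index set $\mathcal K$ such that
$\sum_{k\notin\mathcal K}\|d_k\|<\infty$ and, for $k\in\mathcal K$, we have
$E_k>0$, $\|a_k\|\le C\rho_k$, $\rho_kM_k\le1$ and
\begin{align}
\|d_k\|^2&\le C\rho_k(E_k-E_{k+1}),\label{desc}\\
\rho_kE_k&\le C(\rho_kT_k+[W_k]_+).\label{gap}
\end{align}
\end{Lemma}

\begin{proof}
The step $d_k^{fea}$ is feasible in \eqref{ph2}, so
\begin{equation}\label{cmp}
\tfrac12\|d_k\|_{B_k}^2-\tfrac12\|d_k^{fea}\|_{B_k}^2\le\rho_kc^T(d_k^{fea}-d_k).
\end{equation}
Hence $c^Td_k\le c^Td_k^{fea}$ or $\|d_k\|_{B_k}\le\|d_k^{fea}\|_{B_k}$. By
Lemma \ref{l:T}, both $c^Td_k$ and $c^Td_k^{fea}$ are therefore at most
$C_0(T_k-T_{k+1})$ for some $C_0$. So $f_k+C_0T_k$ decreases to a limit $f^*$.
Define
\[
E_k=f_k-f^*+(C_0+1)T_k .
\]
Then $E_k\downarrow0$, $E_k\ge\max\{T_k,f_k-f^*\}$ and
$E_k-E_{k+1}\ge c^T(d_k^{fea}-d_k)$.

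We discard four groups of indices in turn. The first consists of those with
$\|d_k\|_{B_k}^2\le2\|d_k^{fea}\|_{B_k}^2$. Their steps are summable by Lemma
\ref{l:T}. For all other indices, \eqref{cmp} gives \eqref{desc} and
$\|d_k\|\le C\rho_k$, hence $\|a_k\|\le C\rho_k$. The second group has
$\rho_kM_k>1$, and $\rho_k$ decreases geometrically along it by (P1). The third
has $E_{k+1}\le E_k/2$, and the bound $\|d_k\|\le CE_k^{1/2}$ decreases
geometrically along it. So these steps are summable too.

Apply (S1) on $\Omega$ to
$\psi=\|h-u^*\|+[\lambda_1(G)-t^*]_++[f-f^*]_+$, which vanishes at the
accumulation points. As $\psi(x_{k+1})\le CE_k$, there is $x\in F(\sigma^*)$
with $f(x)\le f^*$ and $\|x-x_{k+1}\|\le CE_k^\gamma$. Then \eqref{dual} gives
$\rho_k(f_{k+1}-f^*)\le C\|d_k\|E_k^\gamma+W_k$. For the remaining indices
$E_k<2E_{k+1}$, so
\[
\rho_kE_k\le C\|d_k\|E_k^\gamma+C(\rho_kT_k+[W_k]_+).
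\]
The fourth group consists of the indices where the first term on the right is
the larger one. There \eqref{desc} gives
$\|d_k\|\le C(E_k-E_{k+1})E_k^{\gamma-1}$, which is summable by \eqref{tele}.
The indices left over satisfy \eqref{gap}.
\end{proof}

For $k\in\mathcal K$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{crude}
|W_k|\le CT_k/\rho_k .
\end{equation}
We improve this in two ways. The first uses the square-root bound on
off-diagonal blocks of a semidefinite matrix, which also underlies Sturm's
error bounds \cite{Sturm}.

\begin{Lemma}\label{l:uniq}
If the least shift is unique, then $W_k\le C(T_k+T_k^2/\rho_k)$ for
$k\in\mathcal K$.
\end{Lemma}

\begin{proof}
We may assume $W_k>0$. Let $Z(x)=t^*I-G(x)$, which is positive semidefinite on
$F(\sigma^*)=X^*$. Fix $x^\circ\in X^*$ maximizing the rank of $Z$. Let $P$ be
the orthogonal projector onto the range of $Z(x^\circ)$, and $P^\perp=I-P$.
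Considering the midpoint of $x$ and $x^\circ$ shows that $Z(x)P^\perp=0$ for
all $x\in X^*$. By \eqref{dual},
$\tr(PY_kP)\le C\ip{Y_k}{Z(x^\circ)}\le C(\rho_k+W_k)$. Therefore
\[
\|PY_k\|^2\le\tr Y_k\cdot\tr(PY_kP)\le C(1+W_k/\rho_k).
\]
Choose $\bar x\in X^*$ with $\|\bar x-x_{k+1}\|\le CT_k$, and put
$D=Z(\bar x)-(t_kI-G(x_{k+1}))$. Then $\|D\|\le CT_k$ and
$P^\perp DP^\perp\preceq0$. By \eqref{kkt}, \eqref{dual} and
$Y_k=PY_k+P^\perp Y_kP+P^\perp Y_kP^\perp$,
\[
W_k=\ip{Y_k}{D}-a_k^T(\bar x-x_{k+1})\le2\|PY_k\|\|D\|+CT_k
\le CT_k(1+W_k/\rho_k)^{1/2}.
\]
This gives $W_k\le CT_k$ if $W_k\le\rho_k$, and $W_k\le CT_k^2/\rho_k$
otherwise.
\end{proof}

The second improvement is smaller but needs no uniqueness. It is what settles
the endpoint $q=5/2$. The proof differentiates along a semialgebraic curve, as
in \cite[Theorem 3.1]{BHP}.

\begin{Lemma}\label{l:gain}
There is $\nu\in(0,1]$ such that $|W_k|\le CT_k^\nu(\rho_k+T_k/\rho_k)$ for
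$k\in\mathcal K$.
\end{Lemma}

\begin{proof}
For $s>0$, consider the tuples $(x,\sigma,a,\Lambda)$ with
$x\in F(\sigma)\cap\Omega$, $\|\sigma-\sigma^*\|=s$,
$\|a\|+s\|\Lambda\|\le1$ and
\[
a^T(\hat x-x)+\Lambda^T(\hat\sigma-\sigma)\ge0
\quad\text{for all $\hat\sigma$ and $\hat x\in F(\hat\sigma)$}.
\]
Let $\Theta(s)\in[0,1]$ be the supremum of $|\Lambda^T(\sigma-\sigma^*)|$ over
these tuples, or $0$ if there are none. The function $\Theta$ is
semialgebraic.

Suppose that its limit at $0$ is positive. By (S2), choose tuples depending
semialgebraically on $s$, with $|\Lambda^T(\sigma-\sigma^*)|$ bounded away from
zero. Write $\sigma(s)=\sigma^*+s\omega(s)$, where $\|\omega\|=1$. The function
$\hat s\mapsto a(s)^Tx(\hat s)+\Lambda(s)^T\sigma(\hat s)$ is minimal at
$\hat s=s$. So $a^Tx'+\Lambda^T(\omega+s\omega')=0$ for small $s$, and by (S3)
\[
\Lambda^T(\sigma-\sigma^*)=-a^T(sx')-(s\Lambda)^T(s\omega')\to0 ,
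\]
a contradiction. Thus $\Theta(s)\le Cs^\nu$. By \eqref{dual} and scaling,
$|W_k|\le Cs^\nu(\|a_k\|+s\|\Lambda_k\|)$ with
$s=\|\sigma_k-\sigma^*\|\le CT_k$. Lemma \ref{l:E} completes the proof.
\end{proof}

We can now prove the convergence theorem.

\begin{Theorem}\label{t:conv}
Let \eqref{sdp} have growth order $q$, and let a run satisfy Assumption A.
Then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $x_k$ converges to a point of $X^*$,
in each of the following cases:

(a) $q\le5/2$;

(b) $q<3$ and the least shift is unique;

(c) $q<3$ and $\inf_k\rho_k>0$.
\end{Theorem}

\begin{proof}
Increasing $q$ if necessary, assume $q>2$. It suffices to find $\beta>q-2$ and
$\beta'\in(0,1)$ with
\begin{equation}\label{goal}
\rho_k\le CT_k^\beta E_k^{-\beta'},\qquad k\in\mathcal K.
\end{equation}
Indeed, \eqref{desc} then gives
$\|d_k\|\le C\big(T_k^\beta+(E_k-E_{k+1})E_k^{-\beta'}\big)$, which is summable
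by Lemma \ref{l:T} and \eqref{tele}.

In cases (b) and (c) we have $\rho_kE_k\le CT_k$ on $\mathcal K$. In (c) this
follows from \eqref{gap} and \eqref{crude}. In (b) it is trivial if
$\rho_k\le T_k$, and otherwise follows from \eqref{gap} and Lemma
\ref{l:uniq}. Since $\rho_k\le C\rho_k^\beta$ for $\beta<1$, we obtain
\eqref{goal} with any $\beta=\beta'\in(q-2,1)$.

In case (a), \eqref{gap}, \eqref{crude} and Lemma \ref{l:gain} give
\[
\rho_k^2E_k\le CT_k,\qquad \rho_k^2E_k\le C(\rho_k^2T_k^\nu+T_k^{1+\nu}).
\]
By the second inequality, $E_k\le CT_k^\nu$ or $\rho_k^2E_k\le CT_k^{1+\nu}$.
Together with the first, either alternative yields
$\rho_k^2E_k^{3/2}\le CT_k^{1+\nu/2}$. This is \eqref{goal} with
$\beta=1/2+\nu/4$ and $\beta'=3/4$.
\end{proof}

\section{A family of infeasible problems}\label{s:con}

The examples have variables $x=(g,p,\xi)$. The block $g$ makes the violation
decay slowly. The block $p$ is held fixed in the second phase by the shifted
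equalities. The block $\xi$ is driven by the objective and turns small
oscillations of $p$ into oscillations of fixed size. A parameter
$\kappa\in(0,1]$ is chosen last, and \emph{from now on the constants $C$ do not
depend on $\kappa$}.

Call a finite sequence $(g_j)$ \emph{log-convex} if it satisfies the linear
matrix inequalities (LMIs)
$\left(\begin{smallmatrix}g_{j-1}&g_j\\g_j&g_{j+1}\end{smallmatrix}\right)\succeq0$.
Such blocks are the standard way to represent rational powers \cite{BN}. The
LMIs hold strictly for the product of a positive geometric sequence and
$(b^{j^2})$ with $b>1$. The arithmetic--geometric mean inequality gives:
\begin{itemize}
\item[(L)] If $g$ is log-convex and $\bar g$ is positive and geometric, then
$(g_j/\bar g_j-1)_j$ is a convex sequence.
\end{itemize}

Let $q=1+R/N$ with integers $R>N\ge1$. Write $\tau=g_R$, and define
\[
\mathcal C=\{(g_0,\dots,g_R)\text{ log-convex}:\ g_0^2\le g_N\},\qquad
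\Gamma(r)=(r^{1+j/N})_{j=0}^R\in\mathcal C .
\]
On $\mathcal C$ we have $g_j\le g_0^{1-j/R}\tau^{j/R}$. Taking $j=N$ gives
$g_0^q\le\tau$, and hence
\begin{equation}\label{grow}
\|g\|^q\le C\tau\quad\text{on bounded subsets of }\mathcal C .
\end{equation}
The points $(2^{j^2}\Gamma_j(r))_j$ satisfy the LMIs of $\mathcal C$ strictly
and realize every $\tau>0$. The following lemma will show that both phases keep
$g$ on the curve $\Gamma$.

\begin{Lemma}\label{l:clock}
There is $r_0\in(0,1/3)$ with the following property. For $0<\kappa\le1$,
$0<r\le r_0$ and $0\le\zeta\le r$, the minimizer over $\mathcal C$ of
\begin{equation}\label{prox}
\kappa\tau+\tfrac12\|g-\Gamma(r)\|^2+\tfrac14[\zeta-g_0]_+^2
\end{equation}
is a point $\Gamma(r_+)$ with $r/2\le r_+<r$ and
\begin{equation}\label{clock}
\tfrac12\kappa qr^{q-1}<r-r_+\le(\Gamma(r)-\Gamma(r_+))^T\Gamma'(r_+)\le\kappa qr_+^{q-1}.
\end{equation}
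Moreover, $\Gamma(r_+)$ is the projection of $\Gamma(r)$ onto
$\{g\in\mathcal C:\tau=r_+^q\}$.
\end{Lemma}

\begin{proof}
By the intermediate value theorem, some $r_+\in(0,r)$ satisfies
\begin{equation}\label{stat}
\kappa qr_+^{q-1}=(\Gamma(r)-\Gamma(r_+))^T\Gamma'(r_+)+\tfrac12[\zeta-r_+]_+ .
\end{equation}
The first term on the right lies between $r-r_+$ and $(1+Cr^{2/N})(r-r_+)$. The
second lies between $0$ and $(r-r_+)/2$. This gives the last two inequalities
of \eqref{clock}, so $r_+/r\to1$ uniformly as $r\to0$. The first inequality
follows for small $r_0$.

For $g\in\mathcal C$, put $\eta_j=g_j/\Gamma_j(r_+)-1$ and
$\omega_j=\eta_j-(1+j/N)\eta_0$. Then
\[
g-\Gamma(r_+)=\eta_0r_+\Gamma'(r_+)+(\omega_j\Gamma_j(r_+))_j .
\]
The sequence $\omega$ is convex by (L), $\omega_0=0$, and $\omega_N\ge0$
because $g_0^2\le g_N$. Hence $\omega_j\le(j/R)\omega_R$ for all $j$, and
$\omega_j\ge0$ for $j\ge N$. All increments are at most
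$\omega_R-\omega_{R-1}\le\omega_R$, so $|\omega_j|\le R\omega_R$. Consequently
\[
\Sigma:=\sum_{j\ge1}(\Gamma_j(r)-\Gamma_j(r_+))\Gamma_j(r_+)\omega_j
\le Cr^{2/N}(r-r_+)r_+\omega_R .
\]
By \eqref{stat}, the derivative of \eqref{prox} at $\Gamma(r_+)$ in the
direction $g-\Gamma(r_+)$ equals $\kappa r_+^q\omega_R-\Sigma$. For small
$r_0$ it is nonnegative by \eqref{clock}, which proves minimality. If
$\tau=r_+^q$, then $\eta_0=-\omega_R/q$, and for small $r_0$
\[
(\Gamma(r_+)-\Gamma(r))^T(g-\Gamma(r_+))\ge(r-r_+)r_+\omega_R/q-\Sigma\ge0 .\qedhere
\]
\end{proof}

By \eqref{clock}, any sequence obtained from $r_0$ by steps
$r_{k+1}=(r_k)_+$ tends to $0$.

Each example specifies an objective $f=c^T\xi$, a set $K$ of pairs $(p,\xi)$
defined by LMIs, with $p\in\R^{l-1}$, and some \emph{linking} LMIs. One linking
LMI is always a bound on $\|x\|$. Its radius is independent of $\kappa$ and so
large that it holds strictly at all points $x_k$, $\tilde x_k$ constructed
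below. Let $A(x)\succeq0$ be the block diagonal LMI formed by $\mathcal C$, $K$
and the linking LMIs, and let $S$ be its compact solution set. In each example
$A(x^\circ)\succ0$ for some $x^\circ$, again for a large enough radius. Fix
$H>\max_S\|p\|_1$ and define \eqref{sdp} by
\begin{equation}\label{prob}
G=-A,\qquad h_i(x)=H+p_i\quad(i<l),\qquad h_l(x)=H+\kappa\tau-\sum_{i<l}p_i .
\end{equation}
The rows of $Dh$ are independent. The problem is infeasible because $h>0$ on
$S$. Its first phase is described next.

\begin{Lemma}\label{l:ph1}
Fix $b_1,b_2$. For all small $\kappa$ the following statements hold.

(a) If $x_k\in S$, then $\tilde x_k$ minimizes
$\kappa\tau+\frac12\|x-x_k\|^2_{B_k^{fea}}$ over $S$, $t_k=0$, and
$F(\sigma_k)$ consists of the points of $S$ with the same $(p,\tau)$ as
$\tilde x_k$.

(b) Let $S_0=\{x\in S:g=0\}$. If $\dist(x,S_0)\le C\|g\|$ on $S$, the problem
has growth order $q$. If also $p=0$ on $S_0$, the least shift is unique.
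\end{Lemma}

\begin{proof}
Let $A(x^\circ)\succeq bI$ with $b>0$, and let $t=[\lambda_1(G(x))]_+$. The
point $x'=(bx+tx^\circ)/(b+t)$ lies in $S$, and $x-x'=(t/b)(x'-x^\circ)$. So
$\dist(x,S)\le Ct$. Hence $v(x)\ge lH+\kappa\tau+\dist(x,S)/C$, while
$v=lH+\kappa\tau$ on $S$. Let $\bar x$ be the projection of $x$ onto $S$ in the
$B_k^{fea}$-norm or the Euclidean norm. Then $\|x-\bar x\|\le C\dist(x,S)$, so
for small $\kappa$
\[
v(x)\ge v(\bar x)+\|x-\bar x\|/C .
\]
Projection does not increase the distance to $x_k\in S$, which proves (a).
Combining the display with \eqref{grow} gives $X^*=S_0$ and proves (b).
\end{proof}

The second phase lands exactly on a sufficiently sharp minimizer of $f$.

\begin{Lemma}\label{l:ph2}
In the setting of Lemma \ref{l:ph1}, let $B_k=I$,
$x_k=(\Gamma(r_k),p_k,\xi_k)\in S$ and
$\tilde x_k=(\Gamma(r_{k+1}),p_{k+1},\tilde\xi)$, where $r_{k+1}=(r_k)_+$ is as
in Lemma \ref{l:clock} and $c^T\tilde\xi=c^T\xi_k$. Suppose that the LMIs of
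$K$ have a strict solution with $p=p_{k+1}$, that
$x_+=(\Gamma(r_{k+1}),p_{k+1},\xi_+)\in S$ satisfies the linking LMIs strictly,
and that
\begin{equation}\label{sharp}
\rho_kc^T(\xi-\xi_+)\ge\|\xi_+-\xi_k\|\,\|\xi-\xi_+\|
\quad\text{whenever }(p_{k+1},\xi)\in K .
\end{equation}
Then $x_{k+1}=x_+$, $f_{k+1}\le f_k$, and \eqref{ph2} has multipliers. Every
choice of them satisfies
\begin{equation}\label{lag}
(a_k+Dh^T\mu_k)^T(x-x_+)=\ip{Y_k}{A(x)}\quad\text{for all }x,
\end{equation}
and $M_k\le C(1+\|\pi_k\|)$, where $\pi_k$ is the $p$-component of
$Dh^T\mu_k$.
\end{Lemma}

\begin{proof}
The projection property in Lemma \ref{l:clock} and \eqref{sharp} show that
$x_+$ satisfies the first-order optimality inequality of \eqref{ph2}, even
without the linking LMIs. Taking $\xi=\tilde\xi$ in \eqref{sharp} gives
$f_{k+1}\le f_k$. A small move from $x_+$ toward a strict solution of
$\mathcal C\times K$ with the same $(p,\tau)$ gives a Slater point of
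\eqref{ph2}. So multipliers exist, and \eqref{lag} follows from \eqref{kkt}.

Both sides of \eqref{lag} are nonnegative on $S$ and vanish at $x_+$. Their
derivative along any smooth curve in $S$ through $x_+$ is therefore zero.
Varying only $g$ along $\Gamma$ gives
\[
\kappa qr_{k+1}^{q-1}\mu_{k,l}=(\Gamma(r_k)-\Gamma(r_{k+1}))^T\Gamma'(r_{k+1}),
\]
so $0\le\mu_{k,l}\le1$ by \eqref{clock}. The other components are
$\mu_{k,i}=\pi_{k,i}+\mu_{k,l}$. Finally, $x=x^\circ$ in \eqref{lag} gives
$\tr Y_k\le C(1+\|\mu_k\|)$.
\end{proof}

The last ingredient records the ratio of two small numbers $\ell_\pm$ in a
variable $y$ of order one. For an integer $L\ge1$, let
$\mathcal A(\ell_+,\ell_-)$ be the set of
$\alpha=(y,e,\alpha_1^\pm,\dots,\alpha_L^\pm)$ such that, for both signs,
\[
(1\pm y,\ \alpha_1^\pm,\dots,\alpha_L^\pm,\ e)\ \text{ is log-convex},\qquad
\alpha_L^\pm\ge\ell_\pm .
\]
These LMIs hold strictly when both sequences equal $(b^{j^2})$ with $b$ large.
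For $\ell_\pm>0$, define $\bar\alpha(\ell_+,\ell_-)$ by
\begin{equation}\label{amp}
\bar y=\frac{\ell_+^{L+1}-\ell_-^{L+1}}{\ell_+^{L+1}+\ell_-^{L+1}},\qquad
\bar e^L=\frac{\ell_+^{L+1}+\ell_-^{L+1}}2,\qquad
\bar\alpha_j^\pm=(1\pm\bar y)^{1-j/L}\ell_\pm^{j/L}.
\end{equation}
At this point both sequences are geometric and $\bar\alpha_L^\pm=\ell_\pm$.

\begin{Lemma}\label{l:amp}
Let $0<\ell_\pm\le1$ and $1/3\le\ell_+/\ell_-\le3$. Then
$\|D\bar\alpha\|\le C/\ell_+$, $\|D\bar e\|\le C$, and
\[
\ell_+^{1+1/L}\|\alpha-\bar\alpha\|\le C(e-\bar e)\quad
\text{for all }\alpha\in\mathcal A(\ell_+,\ell_-).
\]
\end{Lemma}

\begin{proof}
The derivative bounds follow from the homogeneity of \eqref{amp}. Let
$\eta_0^\pm,\dots,\eta_{L+1}^\pm$ be the relative deviations of the two
sequences from their values at $\bar\alpha$. They are convex by (L),
$\eta_L^\pm\ge0$, and $\eta_{L+1}^\pm=\eta:=e/\bar e-1$. So every increment is
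at most $\eta$, and $\eta_j^\pm\ge-(L-j)\eta$ for $j\le L$. Since
$\eta_0^\pm=\pm(y-\bar y)/(1\pm\bar y)$, we get $\eta\ge0$ and
$|y-\bar y|\le2L\eta$. The numbers $1\pm\bar y$ are bounded away from zero, so
$\eta_j^\pm\le\max\{\eta_0^\pm,\eta\}\le C\eta$. Thus
$\|\alpha-\bar\alpha\|\le C\eta$, and $\bar e\ge\ell_+^{1+1/L}/2$ finishes the
proof.
\end{proof}

\section{Counterexamples}\label{s:ex}

Fix any values of the parameters of the algorithm. In each theorem below the
multipliers exist at every iteration, Assumption A holds, and the conclusion
holds for every choice of multipliers. In the first example, the two phases
together make the shift spiral into its limit.

\begin{Theorem}\label{t:id}
For every $q>3$ there are a problem \eqref{sdp} of growth order $q$ with a
unique least shift, and a starting point, such that with $B_k^{fea}=B_k=I$ the
parameter $\rho_k$ is eventually constant and the accumulation points of
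$\{x_k\}$ form a segment of positive length.
\end{Theorem}

\begin{proof}
It suffices to treat $q=3+1/L$. Identify $\R^2$ with $\mathbb C$. Take
$p,w\in\mathbb C$, $\xi=(w,\alpha)$ and $f=e$. Define $K$ by
$\alpha\in\mathcal A(\ell_+,\ell_-)$, where
\[
\ell_+=2|p|+|w-(2+i)p|,\qquad \ell_-=2|p|+\operatorname{Re}p .
\]
These constraints are LMIs. Indeed, $|z|$ is the largest eigenvalue of
$\left(\begin{smallmatrix}\operatorname{Re}z&\operatorname{Im}z\\
\operatorname{Im}z&-\operatorname{Re}z\end{smallmatrix}\right)$,
and largest eigenvalues add under Kronecker sums. Add the linking LMIs
$|p+w|\le g_0$ and $|p|\le g_0$. There is a strict solution $x^\circ$ with
$p=w=0$. Setting $(g,p,w)$ to zero keeps a point in $S$, so Lemma
\ref{l:ph1}(b) gives the growth order and the uniqueness of the least shift.

For $0<|p|\le1/3$, put
$\Xi(p)=\big((2+i)p,\ \bar\alpha(2|p|,2|p|+\operatorname{Re}p)\big)$. If
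$(p,\xi)\in K$, then $|w-(2+i)p|\le\alpha_L^+-2|p|$. Lemma \ref{l:amp}
therefore gives
\begin{equation}\label{sh1}
|p|^{q-2}\|\xi-\Xi(p)\|\le Cc^T(\xi-\Xi(p)),\qquad
\|D\Xi\|\le C/|p|,\qquad\|D\Xi^Tc\|\le C .
\end{equation}
Write $z_k=p_k+w_k$. We prove by induction that
\begin{equation}\label{ind}
x_k=(\Gamma(r_k),p_k,\Xi(p_k)),\qquad
0\le r_k-|z_k|\le\tfrac12\kappa qr_k^{q-1},\qquad\rho_k\ge\rho_{\min},
\end{equation}
where $\rho_{\min}>0$ is specified below and is independent of $\kappa$. Note
that then $z_k=(3+i)p_k$. We start from $p_0=r_0/(3+i)$.

\emph{First phase.} Keep only the constraints $g\in\mathcal C$ and
$|p+w|\le g_0$. Minimizing over $(p,w,\alpha)$ leaves \eqref{prox} with
$r=r_k$ and $\zeta=|z_k|$. Let $\Gamma(r_{k+1})$ be its minimizer. By
\eqref{clock} and \eqref{ind}, $r_{k+1}<|z_k|$. The relaxed solution is thus
\begin{equation}\label{relax}
(\Gamma(r_{k+1}),\ p_k-s_kz_k,\ w_k-s_kz_k,\ \alpha_k),\qquad
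(1-2s_k)|z_k|=r_{k+1},
\end{equation}
where $0<s_k\le C\kappa r_k^{q-2}\le1/4$ for small $\kappa$. Its $p$-component
is
\begin{equation}\label{spiral}
p_{k+1}=(1-(3+i)s_k)p_k,\qquad 1-3s_k\le|1-(3+i)s_k|\le1-\tfrac52s_k .
\end{equation}
At the point \eqref{relax}, $|w-(2+i)p|=\sqrt{20}\,s_k|p_k|$. So $\ell_+$ and
$\ell_-$ decrease by at least $(5-\sqrt{20})s_k|p_k|$ and
$(5-\sqrt{10})s_k|p_k|$, respectively. Also $|p_{k+1}|<r_{k+1}$. Hence
\eqref{relax} lies in $S$ and equals $\tilde x_k$.

\emph{Second phase.} Let $\xi_+=\Xi(p_{k+1})$ and $z_{k+1}=(3+i)p_{k+1}$. By
\eqref{relax}, \eqref{spiral} and \eqref{clock},
\[
0<r_{k+1}-|z_{k+1}|\le s_k|z_k|\le\tfrac12(r_k-r_{k+1})\le\tfrac12\kappa qr_{k+1}^{q-1}.
\]
In particular the linking LMIs are strict. By \eqref{sh1},
$\|\xi_+-\xi_k\|\le Cs_k\le C\kappa|p_{k+1}|^{q-2}$. So \eqref{sharp} holds
once $\kappa\le\rho_{\min}/C$, and Lemma \ref{l:ph2} gives the required form of
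$x_{k+1}$.

\emph{Penalty update.} Differentiating \eqref{lag} along
$p\mapsto(\Gamma(r_{k+1}),p,\Xi(p))\in S$ gives
\begin{equation}\label{pi}
\pi_k=-(p_{k+1}-p_k)-D\Xi(p_{k+1})^T(\rho_kc+\xi_+-\xi_k).
\end{equation}
Thus $\|\pi_k\|\le C(1+r_k^{q-3})$ and $M_k\le C_1$, where $C_1$ depends on
neither $\kappa$ nor $\rho_{\min}$. By (P3), the choice
$\rho_{\min}=\min\{\rho_0,\delta_0/(2+C_1)\}$ closes the induction. By (P1),
$\rho_k$ is eventually constant.

Since $p_k\to0$, \eqref{spiral} forces $\sum s_k=\infty$. The argument of $p_k$
decreases by $\arctan(s_k/(1-3s_k))$ at each step. These angles tend to zero
and have infinite sum, so $p_k/|p_k|$ accumulates on the whole unit circle. By
\eqref{amp}, $y_k$ is a nonconstant continuous function of $p_k/|p_k|$. All
other coordinates of $x_k$ tend to zero.
\end{proof}

In the other two examples we prescribe $p_k$ through $B_k^{fea}$. Generate
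$r_k$ by Lemma \ref{l:clock} with $\zeta=0$. Given a sequence $p_k$ for which
$\chi_k=(p_{k+1}-p_k)/(r_{k+1}-r_k)$ satisfies $\|\chi_k\|\le C$, set
\begin{equation}\label{steer}
d^TB_k^{fea}d=\|d_g\|^2+\|d_p-\chi_kd_{g_0}\|^2+\|d_\xi\|^2 .
\end{equation}
These matrices satisfy Assumption A with bounds independent of $\kappa$. If
$x_k=(\Gamma(r_k),p_k,\xi_k)\in S$, then
$\tilde x_k=(\Gamma(r_{k+1}),p_{k+1},\xi_k)$ provided that this point lies in
$S$. Indeed, it solves the relaxation that keeps only $g\in\mathcal C$.

\begin{Theorem}\label{t:three}
There are a problem \eqref{sdp} of growth order $3$ with a unique least shift,
a starting point and matrices $B_k^{fea},B_k$ such that $\rho_k$ is eventually
constant and $\{x_k\}$ does not converge.
\end{Theorem}

\begin{proof}
Take $N=1$, $R=2$, $p\in\R^2$, $\xi=(y,e)$ and $f=e$. Define $K$ by the two
convex quadratic inequalities
\begin{equation}\label{K3}
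e\ge(y\mp p_1)^2\pm p_2+3p_1,
\end{equation}
and add the linking LMIs $|p_2|\le p_1\le2g_0$. A strict solution is obtained
with $p=(g_0,0)$ and $e$ large. On $S$ we have $e\ge y^2$, so setting $(g,p)$
to zero keeps a point in $S$. Thus Lemma \ref{l:ph1}(b) applies.

For $p_1>0$, put $\Xi(p)=(\bar y,\bar e)$ with $\bar y=p_2/(2p_1)$ and
$\bar e=\bar y^2+p_1^2+3p_1$. Then \eqref{K3} reads
$e-\bar e\ge y^2-\bar y^2+2p_1|y-\bar y|$. Hence, if $2|\bar y|\le p_1\le1$ and
$(p,\xi)\in K$,
\[
p_1\|\xi-\Xi(p)\|\le2(e-\bar e),\qquad\|D\Xi\|\le C/p_1,\qquad\|D\Xi^Tc\|\le C .
\]
Prescribe the $k$th value of $p$ to be $(r_k,(-1)^k\kappa r_k^2)$, and let
$\xi_k$ be its image under $\Xi$. Thus $y_k=(-1)^k\kappa r_k/2$.

Put $\Delta=r_k-r_{k+1}>\frac32\kappa r_k^2$. In step $k$, the second
coordinate of $p$ changes by at most $4\Delta/3$, so \eqref{steer} is
admissible. With $y=y_k$ fixed, each right side of \eqref{K3} changes by at most
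$(3r_k+4/3-3)\Delta<0$. This verifies the first phase.

Take $B_k=I$ for the moment. We have $\|\xi_{k+1}-\xi_k\|\le C\kappa r_k$. So
Lemma \ref{l:ph2} applies if $\rho_k\ge\rho_{\min}$ and
$\kappa\le\rho_{\min}/C$, and \eqref{pi} then gives $M_k\le C_1$. As before,
(P3) closes the induction and (P1) makes $\rho_k$ eventually constant. Since
$r_{k+1}\ge(1-3\kappa r_k)r_k$ and $r_k\to0$, we have $\sum r_k=\infty$. The
steps $|y_{k+1}-y_k|$ therefore tend to zero and have infinite sum.

Now adjoin a scalar variable $z$ that occurs only in the bound on $\|x\|$. Start
it at $0$, and decrease $\kappa$ if Lemma \ref{l:ph1} requires it. Add $d_z^2$
to the quadratic form of $B_k^{fea}$ and $(d_z-\varsigma_kd_y)^2$ to that of
$B_k$, where $\varsigma_k=\pm1$. The first phase leaves $z$ unchanged. The
second gives $d_z=\varsigma_kd_y$ and the same step as before in the other
variables. The vector $a_k$ only acquires a zero entry, and the bound on
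$\|x\|$ is inactive, so the bound on $M_k$ is unchanged. Choose the signs so
that $z$ rises until it exceeds $1$, then falls until it is below $-1$, and so
on. The iterates are bounded and do not converge.
\end{proof}

Below $q=3$, Theorem \ref{t:conv} forces a counterexample to have several least
shifts and $\rho_k\to0$. The last example has multipliers of a size that makes
$\rho_k$ decay like $r_k^{1/2}$.

\begin{Theorem}\label{t:half}
For every $q>5/2$ there are a problem \eqref{sdp} of growth order $q$, a
starting point and matrices $B_k^{fea}$ such that, with $B_k=I$, the sequence
$\{x_k\}$ does not converge.
\end{Theorem}

\begin{proof}
It suffices to treat $q=5/2+2/J$ with $J\ge4$ even.

\emph{The problem.} Let $\varphi(s)=1-Js^{J-1}+(J-1)s^J$. Since
$\varphi'(s)=J(J-1)s^{J-2}(s-1)$ and $\varphi(1)=0$, the polynomial
$\varphi(s)/(s-1)^2$ is positive on $\R$. After subtracting a small positive
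multiple of $\sum_{i<J/2}s^{2i}$ it remains nonnegative, hence a sum of squares.
It follows that
\[
\varphi(s)=\mathbf m(s)^TQ\,\mathbf m(s),\qquad\mathbf m(s)=(1,s,\dots,s^{J/2})^T,
\]
for some $Q\succeq0$ whose kernel is spanned by $\mathbf m(1)$. For
$w\in\R^{J+1}$, put $Q[w]=(Q_{ij}w_{i+j+1})_{i,j=0}^{J/2}$. Then, for $s>0$,
\begin{equation}\label{test}
\mathbf m(1/s)^TQ[w]\,\mathbf m(1/s)=w_1-Js^{1-J}w_J+(J-1)s^{-J}w_{J+1}.
\end{equation}
Take two such vectors $w^\pm$ and $L=1$. Let $p=(w_J^\pm,w_{J+1}^\pm)$, and let
$\xi$ consist of $\alpha$ and the other entries of $w^\pm$. Define $K$ by
\[
Q[w^\pm]\succeq0,\qquad(1,w_1^\pm,\dots,w_{J-1}^\pm)\text{ log-convex},\qquad
\alpha\in\mathcal A(w_1^+,w_1^-),
\]
and let $f=e+\sum_{j<J}(w_j^++w_j^-)$. The only linking LMI is the bound on
$\|x\|$, so the hypothesis on $\dist(x,S_0)$ in Lemma \ref{l:ph1}(b) holds.

For $\theta=(\theta_+,\theta_-)>0$, define $(p(\theta),\Xi(\theta))\in K$ by
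$w_j^\pm=\theta_\pm^j$ and $\alpha=\bar\alpha(\theta_+,\theta_-)$. We show that
$x_k=(\Gamma(r_k),p(\theta_k),\Xi(\theta_k))$ is a run, where
\[
\theta_{k,-}^J=r_k,\qquad\theta_{k,+}^J=r_k(2+\sin\log r_k).
\]
Both components of $\theta_k$ are strictly increasing functions of $r_k$, and
$p(\theta_k)$ is a Lipschitz function of $r_k$. So \eqref{steer} is admissible.
By \eqref{clock} and Lemma \ref{l:amp},
\begin{equation}\label{slow}
0<1-\theta_{k+1,\pm}/\theta_{k,\pm}\le C\kappa r_k^{q-2},\qquad
\|\Xi(\theta_{k+1})-\Xi(\theta_k)\|\le C\kappa r_k^{1/2}\theta_{k+1,+}^2 .
\end{equation}

\emph{First phase.} Let $w_j=b^j$ for $j<J$ and $w_j=((1-s)b)^j$ for $j\ge J$,
where $b>0$. By a diagonal congruence, $Q[w]$ becomes a matrix
$Q+sD+O(s^2)$ that does not depend on $b$, and
\[
\mathbf m(1)^TD\,\mathbf m(1)=J^2-(J-1)(J+1)=1 .
\]
It is therefore positive definite for all small $s>0$. By \eqref{slow},
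$(p(\theta_{k+1}),\Xi(\theta_k))\in K$ for small $\kappa$, which verifies the
first phase. The same argument gives a strict solution of the LMIs of $K$ above
every $p(\theta)$: perturb the $w_j^\pm$, $j<J$, slightly to make them strictly
log-convex, and then choose $\alpha$ strictly feasible. In particular $x^\circ$
exists.

\emph{Second phase.} Write $\theta=\theta_{k+1}$. If $(p(\theta),\xi)\in K$,
then \eqref{test} with $s=\theta_\pm$ gives $w_1^\pm\ge\theta_\pm$.
Log-convexity gives $w_j^\pm\ge\theta_\pm^j$ for $j<J$. With Lemma \ref{l:amp},
\[
\theta_+^2\|\xi-\Xi(\theta)\|\le Cc^T(\xi-\Xi(\theta)).
\]
Suppose inductively that
\begin{equation}\label{rho}
c_1r_k^{1/2}\le\rho_k\le c_2r_k^{1/2},\qquad c_2=\max\{\sqrt2,\rho_0r_0^{-1/2}\},
\end{equation}
with $c_1>0$ specified below. For small $\kappa$, \eqref{slow} gives
$\|\Xi(\theta)-\xi_k\|\le\kappa^{1/2}\rho_k\theta_+^2$. So \eqref{sharp} holds,
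and Lemma \ref{l:ph2} gives the claimed $x_{k+1}$.

\emph{Penalty update.} By complementarity, the diagonal block of $Y_k$
belonging to $Q[w^\pm]$ is
$\lambda_\pm\mathbf m(1/\theta_\pm)\mathbf m(1/\theta_\pm)^T$ with
$\lambda_\pm\ge0$. Differentiate \eqref{lag} along $\xi=\Xi(\cdot)$, keeping
$g$ and $p$ fixed. All other blocks of $A$ remain positive semidefinite, so
their terms are minimal at $x_{k+1}$ and have zero derivative. By
\eqref{test},
\[
\lambda_\pm=(\rho_kc+\Xi(\theta)-\xi_k)^T\,\partial\Xi/\partial\theta_\pm .
\]
Here $1\le c^T\partial\Xi/\partial\theta_\pm\le C$ and
$\|\partial\Xi/\partial\theta_\pm\|\le C/\theta_+$. Hence
$\rho_k/2\le\lambda_\pm\le C\rho_k$ for small $\kappa$. Differentiating
\eqref{lag} with respect to $p$ and using \eqref{test} gives
$\|\pi_k\|\le C(1+\rho_k/r_{k+1})$. Also
$\tr Y_k\ge\lambda_-\theta_-^{-J}$. Therefore
\[
\rho_k/(2r_{k+1})\le M_k\le C(1+\rho_k/r_{k+1}).
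\]
The lower bound and (P2) give
$\rho_{k+1}^2\le\rho_{k+1}\rho_k\le2r_{k+1}$. The upper bound and \eqref{rho}
give $2+M_k\le C_2r_{k+1}^{-1/2}$, with $C_2$ independent of $c_1$ and
$\kappa$. By (P3), the choice $c_1=\min\{\rho_0r_0^{-1/2},\delta_0/C_2\}$
closes the induction.

Finally, by \eqref{amp}, $y_k$ is a strictly increasing function of
$\sin\log r_k$. Since $\log r_k\to-\infty$ with increments tending to zero,
$y_k$ does not converge.
\end{proof}

Table \ref{tab} collects the results.

\begin{table}[h]
\centering
\caption{Runs on \eqref{sdp} under Assumption A, by growth order $q$}\label{tab}
\begin{tabular}{lll}
\toprule
Additional condition & Convergence guaranteed & Counterexample\\
\midrule
None & $q\le5/2$ (Theorem \ref{t:conv}(a)) & $q>5/2$ (Theorem \ref{t:half})\\
Unique least shift & $q<3$ (Theorem \ref{t:conv}(b)) & $q\ge3$ (Theorem \ref{t:three})\\
$\inf_k\rho_k>0$ & $q<3$ (Theorem \ref{t:conv}(c)) & $q\ge3$ (Theorem \ref{t:three})\\
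Both, and $B_k^{fea}=B_k=I$ & $q<3$ (Theorem \ref{t:conv}) & $q>3$ (Theorem \ref{t:id})\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}\label{s:end}

We have found the exact growth orders for which the analysis of Fu and Chen can
be strengthened, under their assumptions, to convergence of the whole sequence
on linear semidefinite programs. By Lemma \ref{l:T}, the shifts converge for
every growth order. The iterates can still fail to converge, because the second
phase responds to the direction from which the shift approaches its limit. In
all three examples $f\ge0$ on $S$ and $f_k\to0$, so every accumulation point
minimizes $f$ over $X^*$.

Theorems \ref{t:three} and \ref{t:half} use the freedom to vary the matrices.
We do not know whether identity matrices allow failure for $5/2<q\le3$. Our
examples also do not cover the BFGS matrices used in the experiments of
\cite{FC}.

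\begin{thebibliography}{99}
\bibitem{ACT} R. Andrews, J. Carpentier, A. Taylor, Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms, arXiv:2506.22428.
\bibitem{AB} H. Attouch, J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, Math. Program. 116 (2009).
\bibitem{BN} A. Ben-Tal, A. Nemirovski, Lectures on Modern Convex Optimization, SIAM, 2001.
\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.
\bibitem{BHP} J. Bolte, A. Hochart, E. Pauwels, Qualification conditions in semi-algebraic programming, arXiv:1705.08219.
\bibitem{BP} J. Bolte, E. Pauwels, Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs, Math. Oper. Res. 41 (2016); arXiv:1409.8147.
\bibitem{BP2} J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Math. Program. 195 (2022).
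\bibitem{BCW} J. V. Burke, F. E. Curtis, H. Wang, A sequential quadratic optimization algorithm with rapid infeasibility detection, SIAM J. Optim. 24 (2014).
\bibitem{Dai} Y.-H. Dai, A perfect example for the BFGS method, Math. Program. 138 (2013).
\bibitem{DZ1} Y.-H. Dai, L. Zhang, Optimization with least constraint violation, arXiv:2010.02493.
\bibitem{DZ2} Y.-H. Dai, L. Zhang, The augmented Lagrangian method can approximately solve convex optimization with least constraint violation, arXiv:2111.06194.
\bibitem{FC} W. Fu, Z. Chen, A globally convergent SQP-type method with least constraint violation for nonlinear semidefinite programming, arXiv:2302.04567.
\bibitem{MSZZ} B. S. Mordukhovich, Y. Song, S. Zeng, J. Zhang, Extended SQP methods in nonsmooth difference programming applied to problems with variational inequality constraints, arXiv:2504.05609.
\bibitem{Sturm} J. F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim. 10 (2000).
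\end{thebibliography}

\end{document}
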